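\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\pn}{\mathbb{P}_n}
\newcommand{\rtn}{\sqrt{n}}
\newcommand{\T}{\intercal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\sinc}{\operatorname{sinc}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{rmk}{Remark}

\begin{document}
\begin{center}
\textbf{Bias correction in dynamic treatment regimes:\\
when can $Q$-learning be improved at every local alternative?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The first stage coefficients of a dynamic treatment regime estimated by $Q$-learning can be asymptotically biased when some patient histories are tied, that is, have no second stage treatment effect. Shrinkage lowers this bias at a given distribution but can raise it at nearby ones. We ask whether any estimator has smaller absolute bias than $Q$-learning under some local alternative and larger absolute bias under none. We consider two stages of binary treatment, linear working models, and nonparametric local alternatives. For finitely many second stage histories, at a distribution where $Q$-learning is asymptotically biased, we give a complete answer. Such an estimator with bounded risk exists if and only if at least two linearly independent tied histories contribute to the bias, and all contributions have the same sign. In that case the worst-case bias can be brought arbitrarily close to the contribution of the single heaviest history, and no lower. Otherwise $Q$-learning is best, under every convex loss, among the bounded risk estimators that are nowhere more biased. With one tied history the obstruction is Hardy's uncertainty principle, and we determine its strength. Under a fixed risk bound, allowing the bias to increase by $\eta$ buys a reduction of exact order $\log\log\log(1/\eta)/\log\log(1/\eta)$.
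\end{abstract}

\section{Introduction}
A dynamic treatment regime (DTR) specifies how each treatment in a sequence should depend on what is known about the patient at the time. A standard way to estimate an optimal DTR from a sequential multiple assignment randomized trial (SMART) is $Q$-learning, which fits one regression per stage, working backwards. The first stage regression uses a maximum over second stage treatments. When those treatments are equally good for a positive fraction of patients, the first stage coefficients are nonsmooth functionals, and their estimators can have bias of order $1/\rtn$ (Robins, 2004).

Corrections have been proposed by Chakraborty et al.\ (2010), Moodie and Richardson (2010), and Song et al.\ (2015). Laber et al.\ (2014, Theorems 3.2 and 3.3) showed that soft-thresholding never has more asymptotic bias than $Q$-learning at a fixed distribution, but can have arbitrarily more under local alternatives. They explain this by the heuristic that bias removed at one parameter value reappears at others. The purpose of this paper is to find out when the heuristic is true of \emph{all} estimators. Equivalently, we ask when the comparison in their Theorem 3.2 can be extended to every local alternative by using a better correction.

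Known lower bounds do not settle this. Unbiased estimators do not exist, either exactly or in the local asymptotic sense (Blumenthal and Cohen, 1968; Hirano and Porter, 2012). Nearly unbiased estimators have large variance (Doss and Sethuraman, 1989; Liu and Brown, 1993; see Derumigny and Schmidt-Hieber, 2023, for general trade-off inequalities). In the other direction, unbiased estimation of a smooth approximation to the target gives optimal rates for sums of many nonsmooth terms (Lepski et al., 1999; Cai and Low, 2011), including optimal policy values (Koch et al., 2026). These results concern zero bias, worst-case bias, or variance. To our knowledge, it has not been determined whether the whole bias function of the plug-in estimator can be lowered, even for the larger of two normal means.

We work with two stages of binary treatment and linear working models. Call a second stage history \emph{tied} if its treatment effect is zero. Each tied history contributes to the bias of a first stage coefficient with a positive or negative weight, and we find three kinds of behavior.
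\begin{enumerate}
\item With one tied history, every bounded risk estimator that changes the bias is, somewhere, more biased than $Q$-learning by an arbitrarily large factor. The absolute increase can nevertheless be doubly exponentially small, and we give matching upper and lower bounds on the trade-off.
\item With weights of both signs, every estimator that changes the bias increases it somewhere, whatever its risk. We prove this under a condition that holds for discrete histories whenever $Q$-learning is asymptotically biased. The condition also covers many treatment contrasts with continuous histories.
\item With weights of one sign and tied histories spanning at least two dimensions, the heuristic fails. The bias can be made arbitrarily small on any bounded set of local alternatives without being increased anywhere. We also find the least worst-case bias under this constraint, for an arbitrary distribution of histories.
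\end{enumerate}

Like Hirano and Porter (2012), we pass to a normal limit experiment, in which the mean of any estimator is a smooth function of the parameter. The qualitative part of the first result rests on the uncertainty principle of Hardy (1933), in its known form for the heat equation (Escauriaza et al., 2016; see also Cordero et al., 2026). The bias of $Q$-learning turns out to decay at exactly Hardy's critical Gaussian rate. We prove the local, quantitative version that we need. The matching construction uses products of sinc functions, a device of Ingham (1934), and the third result uses trigonometric approximation as in Lepski et al.\ (1999).

Section 2 reviews $Q$-learning and sets up the comparison. Section 3 gives the impossibility results, and Section 4 gives the constructions and their matching lower bounds. Section 5 applies the results to the generative models and the ADHD trial studied by Laber et al.\ (2014). Section 6 lists open problems. The proofs are in the Appendix.

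\section{Review of $Q$-learning and its asymptotic bias}
\subsection{$Q$-learning}
We observe $n$ independent trajectories with distribution $P$ and empirical measure $\pn$. At stage $t=1,2$ there are feature vectors $H_{t,0}$ and $H_{t,1}$, a treatment $A_t\in\{0,1\}$, and an outcome $Y_t$. Put $B_t=(H_{t,0}^\T,A_tH_{t,1}^\T)^\T$. We abbreviate the second stage tailoring vector $H_{2,1}$ to $H$ and call its values histories. Define
\[
\widetilde Y(\beta_2)=Y_1+H_{2,0}^\T\beta_{2,0}+[H^\T\beta_{2,1}]_+ .
\]
$Q$-learning computes
\[
\widehat\beta_2=\arg\min_{\beta_2}\pn(Y_2-B_2^\T\beta_2)^2,\qquad
\widehat\beta_1=\arg\min_{\beta_1}\pn\{\widetilde Y(\widehat\beta_2)-B_1^\T\beta_1\}^2 .
\]
The same two regressions under $P$ define $\beta_2^*$ and $\beta_1^*$; the working models need not be correct. We fix a vector $c$, take $c^\T\beta_1^*$ as the target, and write $T^Q=c^\T\widehat\beta_1$.

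Let $\Sigma_t=PB_tB_t^\T$. Let $\psi$ be the influence function of $\widehat\beta_{2,1}$, which is the corresponding block of $\Sigma_2^{-1}B_2(Y_2-B_2^\T\beta_2^*)$, and let $\Omega=P\psi\psi^\T$. Our conditions on $P$ are:
\begin{itemize}
\item[(A1)] The outcomes and features have finite fourth moments.
\item[(A2)] The matrices $\Sigma_1$, $\Sigma_2$ and $\Omega$ are positive definite.
\end{itemize}

\subsection{Local alternatives}
A \emph{score} is a function $v\in L_2(P)$ with $Pv=0$. It defines local alternatives $dP_{n,v}\propto\{1+\tanh(v/\rtn)\}\,dP$ (van der Vaart, 1998, Example 25.16). Let $\beta^*_{1,n,v}$ be the first stage coefficient under $P_{n,v}$. We consider estimator sequences $T=(T_n)$ whose asymptotic bias is defined:
\begin{itemize}
\item[(A3)] For each score $v$, $\rtn(T_n-c^\T\beta^*_{1,n,v})$ converges in distribution under $P_{n,v}$ to an integrable random variable $\mathbb M_T(v)$.
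\end{itemize}
Every estimator below is understood to satisfy (A3). Set $\Bias(T,v)=\E\,\mathbb M_T(v)$. The \emph{maximal risk} of $T$ is $\sup_v\E|\mathbb M_T(v)|$, and $T$ has \emph{bounded risk} if this is finite. Bounded asymptotic mean squared error is sufficient. We say that $T$ is \emph{nowhere more biased} than $Q$-learning if
\[
|\Bias(T,v)|\le|\Bias(T^Q,v)|\quad\text{for every score }v,
\]
and that $T$ \emph{improves on} $Q$-learning if, in addition, the inequality is strict for some $v$. An estimator may be designed for the given $P$. This strengthens the negative results; we return to the point for the positive results in Theorem \ref{thm:same}.

The bias of $Q$-learning is determined by one signed measure. Let $W=c^\T\Sigma_1^{-1}B_1$ and $\widetilde H=\Omega^{1/2}H$, so that $\|\widetilde H\|$ is the asymptotic standard deviation of the estimated effect at $H$. Identify a line through the origin with either of its unit vectors. The \emph{tie measure} of a set $A$ of lines is
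\[
\mu(A)=P\Big(W\,\|\widetilde H\|\,1\{H^\T\beta^*_{2,1}=0,\ H\ne0,\ \widetilde H/\|\widetilde H\|\in A\}\Big).
\]
Thus proportional histories are merged, and the weight of a tied history is the mass of its line. Let $d$ be the dimension of the span of the support of $\mu$, and identify this span with $\R^d$. If $d=0$ there is no bias to correct. For a subspace $\mathcal U$, write $\mu(\mathcal U)$ for the mass of the lines in $\mathcal U$.

Let $G$ be the matrix that applies $\Omega^{-1/2}$ and then projects orthogonally onto $\R^d$. Then $G\beta^*_{2,1}=0$ and $G\Omega G^\T=I_d$. The local parameter of a score is $\theta(v)=G\,Pv\psi$. With $Z$ standard normal, of density $\phi$ and distribution function $\Phi$, define
\[
\kappa(x)=\E[x+Z]_+-[x]_+=\phi(x)-|x|\Phi(-|x|),\qquad
b(\theta)=\int\kappa(u^\T\theta)\,d\mu(u).
\]
The next lemma restates Theorems 3.1 and 4.1 of Laber et al.\ (2014) in this notation.

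\begin{lem}\label{lem:bias}
Assume (A1)--(A2). Then $T^Q$ satisfies (A3), has bounded risk, and $\Bias(T^Q,v)=b(\theta(v))$. In particular, its asymptotic bias at $P$ is $\mu(\R^d)/\sqrt{2\pi}$.
\end{lem}

\section{When the bias cannot be reduced}
In this section we: (i) treat a single tied history; (ii) treat tied histories with weights of opposite signs; and (iii) deduce an optimality property of $Q$-learning. All three results are proved in Appendix \ref{ap:neg}.

\begin{thm}[One tied history]\label{thm:one}
Assume (A1)--(A2) and $d=1$. Suppose that $T$ has bounded risk and that, for some finite $C$,
\[
|\Bias(T,v)|\le C\,|\Bias(T^Q,v)|\quad\text{for every score }v.
\]
Then $\Bias(T,v)=\Bias(T^Q,v)$ for every $v$.
\end{thm}

The larger of two means, the toy example of Laber et al.\ (2014), is the basic case with $d=1$. It amounts to estimating $[\theta]_+$ from $X\sim\mathrm{Normal}(\theta,1)$. The plug-in estimator $[X]_+$ has bias $\kappa(\theta)\sim\phi(\theta)/\theta^2$ as $\theta\to\infty$. Its soft-thresholded version $[X]_+(1-\sigma/X^2)_+$ has bias asymptotic to $-\sigma/\theta$, so the ratio of the two biases is unbounded for every $\sigma>0$. Theorem \ref{thm:one} shows that no bounded risk correction avoids this. The risk condition cannot be dropped (Appendix \ref{ap:ex}).

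The second result needs no condition on risk.

\begin{thm}[Weights of opposite signs]\label{thm:signs}
Assume (A1)--(A2), and suppose there are subspaces $\mathcal U\subset\mathcal U'\subseteq\R^d$ with
\begin{equation}\label{eq:signs}
\mu(\mathcal U)\,\mu(\mathcal U')<0 .
\end{equation}
If $T$ is nowhere more biased than $Q$-learning, then $\Bias(T,v)=\Bias(T^Q,v)$ for every $v$.
\end{thm}

The reason is geometric. The mean of a correction is an analytic function of $\theta$, and it must never have the opposite sign to $b$. Under (\ref{eq:signs}), the boundary between $\{b>0\}$ and $\{b<0\}$ has a corner that no nonzero analytic function can follow.

Suppose that $Q$-learning is asymptotically biased at $P$, so that $\mu(\R^d)\neq0$. Taking $\mathcal U'=\R^d$ verifies (\ref{eq:signs}) in two common situations.
\begin{itemize}
\item $H$ takes finitely many values and $\mu$ has atoms of both signs. Take $\mathcal U$ to be an atom whose sign is opposite to that of $\mu(\R^d)$.
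\item $H$ includes an intercept and $A_1$, and its other components are arbitrary. The weight $W$ is nonnegative when $A_1=1$ and nonpositive when $A_1=0$, as for a treatment contrast in a saturated first stage model. Ties with $W\neq0$ have positive probability after each initial treatment. The histories following the two treatments then lie in separate subspaces, which have masses of opposite signs, and one of them serves as $\mathcal U$.
\end{itemize}

\begin{cor}\label{cor:opt}
Under the hypotheses of Theorem \ref{thm:one} or of Theorem \ref{thm:signs},
\[
\E\,\ell(\mathbb M_T(v))\ge\E\,\ell(\mathbb M_{T^Q}(v))
\]
for every score $v$ and every nonnegative convex function $\ell$.
\end{cor}

In these settings $Q$-learning is therefore uniformly best among the estimators that are nowhere more biased than it is, with bounded risk required when $d=1$. It plays the role of a best unbiased estimator in a problem that has no unbiased estimator.

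\begin{rmk}
One may prefer to use only scores in a smaller linear space, for example those that leave the randomization probabilities unchanged. The proofs of the two theorems are unaffected provided the space contains the components of $\psi$. In the example, this holds when the second stage working model is correct for the mean of $Y_2$ given the observed past. Without such a condition, least squares may simply be inefficient.
\end{rmk}

\section{When the bias can be reduced}
For a continuous function $g$ on $\R^d$, consider the corrected estimator
\begin{equation}\label{eq:Tg}
T^g_n=c^\T\widehat\beta_1-n^{-1/2}\,g(\rtn\,G\widehat\beta_{2,1}).
\end{equation}
Write $\mathcal Sg(\theta)=\E\,g(\theta+Z)$, with $Z$ standard normal in $\R^d$. Under $P_{n,v}$, the vector $\rtn\,G\widehat\beta_{2,1}$ converges to $\theta(v)+Z$, jointly with the error of $Q$-learning. Hence, when $\mathcal S|g|$ is finite, $T^g$ has bias $b-\mathcal Sg$ at $\theta(v)$. Its maximal risk exceeds that of $Q$-learning by at most $\sup_\theta\mathcal S|g|(\theta)$. Both theorems of this section are proved in Appendix \ref{ap:pos}.

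\subsection{Weights of one sign}
The tie measure has one sign when, for example, the target is the mean outcome under one initial treatment in a saturated first stage model. The worst-case absolute bias of $Q$-learning is then $|\mu(\R^d)|/\sqrt{2\pi}$. Let
\[
m_\mu=\max_u|\mu(\{u\})|
\]
be the weight of the heaviest tied history, which is zero if $\mu$ has no atoms.

\begin{thm}[Least worst-case bias]\label{thm:same}
Assume (A1)--(A2), that $\mu$ has one sign, and that $d\ge2$.
\begin{enumerate}
\item Every bounded risk estimator that is nowhere more biased than $Q$-learning satisfies $\sup_v|\Bias(T,v)|\ge m_\mu/\sqrt{2\pi}$.
\item For each $\epsilon>0$ there is a bounded risk estimator, nowhere more biased than $Q$-learning, with
\[
\sup_v|\Bias(T,v)|\le\frac{m_\mu}{\sqrt{2\pi}}+\epsilon,\qquad
\sup_{\|\theta(v)\|\le1/\epsilon}|\Bias(T,v)|\le\epsilon .
\]
\item If $H$ takes values in a known finite set, then for each $\epsilon$ a single estimator, not depending on $P$, satisfies part 2 at every $P$ meeting the hypotheses.
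\end{enumerate}
\end{thm}

With $k\geq 2$ tied histories of equal weight, the worst-case bias can thus be cut by any factor less than $k$ without increasing the bias anywhere. If $\mu$ has no atoms, it can be made arbitrarily small. The risk is bounded for each $\epsilon$, but we do not claim that it is small.

Theorems \ref{thm:one}, \ref{thm:signs} and \ref{thm:same} together give the following classification.

\begin{cor}\label{cor:class}
Assume (A1)--(A2), that $H$ takes finitely many values, and that $\Bias(T^Q,0)\ne0$. A bounded risk estimator improving on $Q$-learning exists if and only if $d\ge2$ and $\mu$ has one sign.
\end{cor}

The condition $\Bias(T^Q,0)\ne0$ is needed: with two tied histories whose weights cancel exactly, an improvement can exist (Appendix \ref{ap:ex}).

\subsection{Allowing a small increase}
We now return to $d=1$ and ask how much bias must reappear. Fix a number $K$ larger than the maximal risk of $Q$-learning. Let $\mathcal T_\eta$ be the set of estimators with maximal risk at most $K$ such that
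\[
|\Bias(T,v)|\le|\Bias(T^Q,v)|+\eta\quad\text{for every }v.
\]
The largest reduction available in this set is
\[
\Delta(\eta)=\sup_{T\in\mathcal T_\eta}\ \sup_v\ \big\{|\Bias(T^Q,v)|-|\Bias(T,v)|\big\}.
\]

\begin{thm}[The price of a reduction]\label{thm:price}
Assume (A1)--(A2) and $d=1$. There are positive constants $C_1,C_2$, depending on $P$, $c$ and $K$, such that for all small $\eta>0$,
\[
C_1\,\frac{\log\log\log(1/\eta)}{\log\log(1/\eta)}\ \le\ \Delta(\eta)\ \le\ C_2\,\frac{\log\log\log(1/\eta)}{\log\log(1/\eta)} .
\]
The lower bound is attained at $v=0$ by an explicit estimator of the form (\ref{eq:Tg}).
\end{thm}

A small reduction $\delta$ therefore forces an increase of $\exp(-\delta^{-\Theta(1/\delta)})$ at some other local alternative, and no larger increase is necessary. With one tied history, the heuristic of Laber et al.\ (2014) is correct, but the amount of bias that has to reappear is very small.

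\section{Examples}
\textit{Generative models.} Four of the two-treatment simulation models of Laber et al.\ (2014, Section 5) have ties. They code $X_2$, $A_1$ and $A_2$ as $\pm1$, which only reparameterizes the regressions, and use $H=(1,X_2,A_1)^\T$. Here $W=1$ for the intercept and $W=A_1$ for the main effect of treatment. Also $\Omega\propto(PHH^\T)^{-1}$.

Put $\rho=PX_2A_1$. The history $(1,x,a)$ has probability $(1+\rho xa)/4$, and $\|\widetilde H\|^2\propto1+2/(1+\rho xa)$ there. If it is tied, its weight is proportional to
\[
W\sqrt{(1+\rho xa)(3+\rho xa)} .
\]
We have $\rho=\frac12\tanh\frac12$ in their Examples 1 and 3, and $\rho=0$ in Example B. Table \ref{tab} follows from these weights, and all three kinds of behavior occur in it. For the treatment effect in Example 1, the plane spanned by $(1,1,1)$ and $(1,1,-1)$ has positive mass and contains a negative atom, so (\ref{eq:signs}) holds.

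\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
Example & Tied histories & $d$ & Intercept & Main effect of $A_1$\\ \hline
1 & all four & 3 & 0.29 & 1\\
3 & $A_1=-1$ & 2 & 0.58 & 0.58\\
5 & $X_2=A_1=-1$ & 1 & 1 & 1\\
B & $A_1=-1$ & 2 & 0.50 & 0.50
\end{tabular}
\caption{Infimum of the worst-case absolute bias over bounded risk estimators that are nowhere more biased than $Q$-learning, as a fraction of that of $Q$-learning. Where the entry is 1, no such estimator changes the bias at all.}\label{tab}
\end{table}

\textit{The ADHD study.} In the analysis of Laber et al.\ (2014, Section 6), $H$ consists of an intercept, adherence, and $A_1=\pm1$ for children who were re-randomized, and we set $H=0$ for the others. The first stage contrasts compare the two initial treatments within a group defined by prior medication. Because $A_1$ is randomized with probability $1/2$, $W$ is a positive multiple of $A_1$ in that group and zero outside it.

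Their intervals leave the second stage effect undecided for adherent children, after either initial treatment. Suppose that exactly these two histories are tied and that both occur in the group. Then $\mu$ has one positive and one negative atom. Unless the two cancel exactly, Theorem \ref{thm:signs} shows that every correction that changes the bias of this contrast increases it under some local alternative.

\section{Summary and open problems}
Whether the bias of $Q$-learning can be lowered without being raised elsewhere depends on the dimension and the signs of the tie measure. The answer is complete for finitely many histories at a distribution where $Q$-learning is asymptotically biased. For arbitrary histories, we have settled measures of one sign and measures satisfying (\ref{eq:signs}). Three questions remain.

\textit{Other signed measures.} We have not classified tie measures of both signs for which (\ref{eq:signs}) fails. Appendix \ref{ap:ex} shows that some of them admit an improvement.

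\textit{The price with opposite signs.} Theorem \ref{thm:signs} is qualitative. An analog of Theorem \ref{thm:price} would show how large an increase is forced for a treatment contrast.

\textit{More stages and treatments.} With three stages or three treatments, the bias is in general no longer a mixture of the one-dimensional functions $\kappa(u^\T\theta)$, and our proofs do not apply as they stand.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Blumenthal, S. and Cohen, A. (1968). Estimation of the larger of two normal means. \emph{J. Amer. Statist. Assoc.} 63, 861--876.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\item Chakraborty, B., Murphy, S. and Strecher, V. (2010). Inference for non-regular parameters in optimal dynamic treatment regimes. \emph{Stat. Methods Med. Res.} 19, 317--343.
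\item Cordero, E., Giacchi, G. and Malinnikova, E. (2026). Hardy's uncertainty principle for the oscillator semigroup, with applications to quadratic evolutions. arXiv:2611.35231.
\item Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51. arXiv:2006.00278.
\item Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. \emph{Ann. Statist.} 17, 440--442.
\item Escauriaza, L., Kenig, C. E., Ponce, G. and Vega, L. (2016). Hardy uncertainty principle, convexity and parabolic evolutions. \emph{Comm. Math. Phys.} 346, 667--678.
\item Hardy, G. H. (1933). A theorem concerning Fourier transforms. \emph{J. London Math. Soc.} 8, 227--231.
\item Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. \emph{Econometrica} 80, 1769--1790.
\item Ingham, A. E. (1934). A note on Fourier transforms. \emph{J. London Math. Soc.} 9, 29--32.
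\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Koch, B., Chou, W., Bibaut, A. and Kallus, N. (2026). Policy learning with weak signals. arXiv:2610.10167.
\item Laber, E. B., Lizotte, D. J., Qian, M., Pelham, W. E. and Murphy, S. A. (2014). Dynamic treatment regimes: technical challenges and applications. \emph{Electron. J. Stat.} 8, 1225--1272. arXiv:1006.5831.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\item Liu, R. C. and Brown, L. D. (1993). Nonexistence of informative unbiased estimators in singular problems. \emph{Ann. Statist.} 21, 1--13.
\item Moodie, E. E. M. and Richardson, T. S. (2010). Estimating optimal dynamic regimes: correcting bias under the null. \emph{Scand. J. Stat.} 37, 126--146.
\item Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In \emph{Proceedings of the Second Seattle Symposium in Biostatistics}. Springer.
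\item Song, R., Wang, W., Zeng, D. and Kosorok, M. R. (2015). Penalized Q-learning for dynamic treatment regimens. \emph{Statist. Sinica} 25, 901--920.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}

\appendix
\section{Appendix: Proofs}
The letter $C$ denotes a finite constant that may change between occurrences. The function $\kappa$ is even, positive and $\frac12$-Lipschitz. On $[0,\infty)$ it agrees with an entire function and has derivative $-\Phi(-x)$. The identity $\kappa(x)=\phi(x)\int_0^\infty te^{-t|x|-t^2/2}\,dt$ gives
\begin{equation}\label{eq:kappa}
C^{-1}\frac{e^{-x^2/2}}{1+x^2}\le\kappa(x)\le C\,\frac{e^{-x^2/2}}{1+x^2}.
\end{equation}

\subsection{Preliminary results}
We use two standard facts (van der Vaart, 1998, Lemma 25.14 and Theorem 6.6). The log likelihood ratio of $P_{n,v}^n$ to $P^n$ is $\rtn\pn v-Pv^2/2+o_P(1)$. Consequently, by Le Cam's third lemma, if a statistic converges under $P$ jointly with $\rtn\pn v\leadsto Z_v$, then its limit law under $P_{n,v}$ is obtained by tilting with $\exp(Z_v-Pv^2/2)$.

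\begin{proof}[Proof of Lemma \ref{lem:bias}]
Put $g_1=B_1\{\widetilde Y(\beta_2^*)-B_1^\T\beta_1^*\}$. The normal equations give
\[
\rtn(\widehat\beta_1-\beta_1^*)=(\pn B_1B_1^\T)^{-1}\Big[\rtn\pn g_1+\pn B_1\rtn\{\widetilde Y(\widehat\beta_2)-\widetilde Y(\beta_2^*)\}\Big].
\]
The map $t\mapsto\rtn\{\widetilde Y(\beta_2^*+t/\rtn)-\widetilde Y(\beta_2^*)\}$ has Lipschitz constant at most $\|H_{2,0}\|+\|H\|$ and converges pointwise to
\[
H_{2,0}^\T t_0+H^\T t_1\,1\{H^\T\beta_{2,1}^*>0\}+[H^\T t_1]_+1\{H^\T\beta_{2,1}^*=0\}.
\]
By dominated convergence and the law of large numbers, its $\pn B_1$-average converges in probability to the $PB_1$-average of this limit, uniformly for $t$ in compact sets. Let $\Psi(s)=P(W[H^\T s]_+1\{H^\T\beta^*_{2,1}=0\})$. Inserting the linear expansion of $\widehat\beta_2$ gives
\begin{equation}\label{eq:expand}
\rtn(T^Q-c^\T\beta_1^*)=\rtn\pn\psi_0+\Psi(\rtn\pn\psi)+o_P(1),
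\end{equation}
where the score $\psi_0$ collects the linear terms.

The densities $dP_{n,v}/dP$ are bounded and tend to one, and $\rtn(P_{n,v}-P)f\to Pvf$ for $f\in L_2(P)$. The same calculation with $P_{n,v}$ in place of $\pn$ therefore gives
\begin{equation}\label{eq:target}
\rtn\,c^\T(\beta^*_{1,n,v}-\beta_1^*)\to Pv\psi_0+\Psi(s),\qquad s=Pv\psi .
\end{equation}
Hence $\mathbb M_{T^Q}(v)=\mathbb S+\Psi(s+\mathbb V)-\Psi(s)$, where $(\mathbb S,\mathbb V)$ is centered normal with the covariance of $(\psi_0,\psi)$. The risk is bounded because $\Psi$ is Lipschitz. The bias formula follows from
$\E[H^\T(s+\mathbb V)]_+-[H^\T s]_+=\|\widetilde H\|\,\kappa(H^\T s/\|\widetilde H\|)$ for fixed $H\neq0$.
\end{proof}

Put $\xi=G\psi$, so that $P\xi\xi^\T=I_d$. Given a score $v$, let $v_\theta=v+\{\theta-\theta(v)\}^\T\xi$. This family contains $v$, and $\theta(v_\theta)=\theta$.

\begin{lem}\label{lem:reduce}
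Let $T$ satisfy (A3) and fix a score $v$.
\begin{enumerate}
\item The function $F(\theta)=b(\theta)-\Bias(T,v_\theta)$ extends to an entire function on $\mathbb C^d$. Moreover $|F(x+iy)|\le K'e^{\|y\|^2/2}$, where $K'$ is the sum of the maximal risks of $T$ and $T^Q$.
\item If $T$ and $T^Q$ have the same bias at every score, then $\E\ell(\mathbb M_T(v))\ge\E\ell(\mathbb M_{T^Q}(v))$ for every nonnegative convex $\ell$.
\end{enumerate}
\end{lem}
\begin{proof}
Extend $\xi$ to a finite orthonormal vector $\bar\xi$ of scores whose span contains $v$, $\psi_0$ and the components of $\psi$. The statistic $D_n=\rtn(T^Q-T_n)$ is tight under $P$. So, along a subsequence, $(D_n,\rtn\pn\bar\xi)$ converges to some $(D,X)$. By Le Cam's third lemma it also converges under the score $a^\T\bar\xi$, for each vector $a$. In that limit $X\sim\mathrm{Normal}(a,I)$, and the conditional law of $D$ given $X$ does not depend on $a$. By (\ref{eq:expand}) and (\ref{eq:target}) there is a Lipschitz function $\Gamma$ such that the limiting errors of $T^Q$ and $T$ are
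\[
\Gamma(X)-\Gamma(a)\qquad\text{and}\qquad\Gamma(X)-\Gamma(a)-D .
\]
Thus $\E_a|D|$ is finite and at most $K'$, and the difference of the two biases is $\E_aD$.

Write $a=(\theta,a')$ and fix $a'$ at its value for $v$. Let $g$ be the conditional mean of $D$ given the first $d$ coordinates of $X$; it does not depend on $\theta$. Then $F=\mathcal Sg$ and $\mathcal S|g|(\theta)\le\E_a|D|$. The function $e^{\|\theta\|^2/2}F(\theta)$ is a Laplace transform that converges absolutely everywhere, so $F$ is entire. The bound follows from $|\phi(t-x-iy)|=\phi(t-x)e^{y^2/2}$ in each coordinate.

In part 2, $\E_aD=0$ for all $a$. Completeness of the normal location family gives $\E(D\mid X)=0$, and Jensen's inequality given $X$ finishes the proof.
\end{proof}

The next lemma is the local form of Hardy's principle.

\begin{lem}\label{lem:hardy}
There are absolute constants $C$ and $R_0$ with the following property. Let $R\ge R_0$, and let $f$ be an entire function of one variable with
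\[
|f(x+iy)|\le e^{y^2/2}\ \text{ for all }x,y\in\R,\qquad
|f(x)|\le\frac{e^{-x^2/2}}{1+x^2}\ \text{ for }x\in[-R,R].
\]
Then $|f(x)|\le C\log\log R/\log R$ for $x\in[-R,R]$.
\end{lem}
\begin{proof}
It suffices to bound $L(z)=e^{z^2/2}f(z)$. This function satisfies $|L(x+iy)|\le e^{x^2/2}$ everywhere and $|L(x)|\le1/(1+x^2)$ on $[-R,R]$. We first show that
\begin{equation}\label{eq:growth}
\log|L(z)|\le81|z|^2/\log R\qquad\text{for }|z|^2\le R .
\end{equation}
By symmetry, take $z$ in the closed first quadrant. Write $\zeta=z^2=re^{i\alpha}$ with $0\le\alpha\le\pi$, and put $U(\zeta)=\log|L(z)|$. Then $U$ is subharmonic in the upper half-plane, $U\le0$ on $[0,R^2]$, and
\begin{equation}\label{eq:U}
U(\zeta)\le\tfrac12r\cos^2(\alpha/2)\le\min\{r/2,\ r(\pi-\alpha)^2/8\}.
\end{equation}
Let $\Lambda=\Lambda(r)=9+\log(R^2/r)$ and $\mathcal D=\{0<r<R^2,\ 0<\alpha<\pi-9/\Lambda\}$. The function
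\[
V(\zeta)=\operatorname{Im}\frac{\zeta}{9+\log R^2-\log\zeta-i}
=r\,\frac{\Lambda\sin\alpha+(\alpha+1)\cos\alpha}{\Lambda^2+(\alpha+1)^2}
\]
is harmonic in $\mathcal D$ and satisfies $|V|\le r/\Lambda$. The last numerator is at least $\sin\alpha+\cos\alpha\ge1$ for $\alpha\le\pi/2$. For $\pi/2\le\alpha\le\pi-9/\Lambda$ it is at least $18/\pi-\pi-1>1$. The denominator is at most $2\Lambda^2$. Hence $V\ge r/(2\Lambda^2)$ on $\overline{\mathcal D}\setminus\{0\}$.

We check that $U\le81V$ on the boundary of $\mathcal D$. On the real segment and at the origin, $U\le0$. On the arc $r=R^2$ we have $\Lambda=9$, so $81V\ge r/2\geq U$. On the curve $\alpha=\pi-9/\Lambda$, (\ref{eq:U}) gives $U\le81r/(8\Lambda^2)\le81V$. By the maximum principle, $U\le81V\le81r/\Lambda$ in $\mathcal D$. For $\alpha\ge\pi-9/\Lambda$, the bound $U\le81r/\Lambda$ follows directly from (\ref{eq:U}). Since $\Lambda\ge\log R$ when $r\le R$, this proves (\ref{eq:growth}).

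Now put $l=\log\log R$ and $\varrho^2=l\log R$, and take $R$ large. By (\ref{eq:growth}), $\log|z^2L(z)|\le83l$ on the disc $|z|\le\varrho$. On its real diameter, $\log|z^2L(z)|\le0$. In either half-disc, the harmonic measure of the semicircle at $z$ is
\[
\frac2\pi\Big|\arg\frac{\varrho+z}{\varrho-z}\Big|\le\frac{4|z|}{\pi\varrho}.
\]
So $\log|z^2L(z)|\le332/\pi$ on the circle $|z|=\varrho/l$. By the maximum principle, $|L|\le Cl^2/\varrho^2=Cl/\log R$ inside that circle. For real $x$ with $\varrho/l\le|x|\le R$, we have $|L(x)|\le x^{-2}\le l/\log R$.
\end{proof}

Finally, for a subspace $\mathcal U$, call $e\in\mathcal U^\perp$ \emph{generic} if $|\mu|\{u\notin\mathcal U:u^\T e=0\}=0$. For each $u\notin\mathcal U$, the vectors $e\in\mathcal U^\perp$ with $u^\T e=0$ form a proper subspace. By Fubini's theorem, almost every $e\in\mathcal U^\perp$ is generic. When $\mathcal U=\R^d$, the vector $e=0$ is generic. For generic $e$, dominated convergence gives
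\begin{equation}\label{eq:far}
b(te+y)\to\int_{\mathcal U}\kappa(u^\T y)\,d\mu(u)\qquad\text{as }t\to\infty,
\end{equation}
uniformly for $y$ in bounded sets.

\subsection{Proof of theorems in Section 3}\label{ap:neg}
Fix a score $v$ and let $F$ be as in Lemma \ref{lem:reduce}. For each theorem it suffices to show that $F\equiv0$. Corollary \ref{cor:opt} then follows from part 2 of that lemma.

\begin{proof}[Proof of Theorem \ref{thm:one}]
Here $b=\mu(\R)\kappa$, so the hypothesis gives $|F|\le C\kappa$ on $\R$. By (\ref{eq:kappa}) and Lemma \ref{lem:reduce}, a fixed positive multiple of $F$ satisfies the conditions of Lemma \ref{lem:hardy} for every $R$. Let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:signs}]
Squaring $|b-F|\le|b|$ gives $bF\ge0$ on $\R^d$. Suppose that $F\not\equiv0$. We claim that
\begin{equation}\label{eq:claim}
\mu(\mathcal U)\,b(\theta)\ge0\qquad\text{for all }\theta\in\mathcal U^\perp .
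\end{equation}
Granting this, take $e'$ generic for $\mathcal U'$. Then $te'\in\mathcal U^\perp$, and $b(te')\to\kappa(0)\mu(\mathcal U')$ by (\ref{eq:far}). So $\mu(\mathcal U)\mu(\mathcal U')\ge0$, contradicting (\ref{eq:signs}).

If (\ref{eq:claim}) fails, then by continuity it fails at some $e\ne0$ that is generic for $\mathcal U$. The function $t\mapsto b(te)=\int\kappa(t|u^\T e|)\,d\mu(u)$ is real analytic on $(0,\infty)$. By (\ref{eq:far}) it takes both signs. It therefore has a zero $t_0>0$ of finite odd order $m$:
\[
b((t_0+t)e)=\alpha t^m+O(|t|^{m+1}),\qquad\alpha\ne0 .
\]
For $(t,y)\in\R\times e^\perp$, consider the curve
\[
\gamma(\epsilon)=(t_0+\epsilon t)e+\epsilon^my,
\]
where $\epsilon$ takes both signs. We expand the difference $\kappa(u^\T\gamma(\epsilon))-\kappa((t_0+\epsilon t)u^\T e)$. For $u\in\mathcal U$ it is $-\frac12|\epsilon|^m|u^\T y|+o(|\epsilon|^m)$. For $|\mu|$-almost every other $u$ we have $u^\T e\neq0$, and it is $\epsilon^m\kappa'(t_0u^\T e)\,u^\T y+o(|\epsilon|^m)$. Since $\kappa$ is Lipschitz, dominated convergence gives
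\[
b(\gamma(\epsilon))=\epsilon^m\{\alpha t^m+l(y)\}-|\epsilon|^mN(y)+o(|\epsilon|^m),
\]
where $l$ is linear and $N(y)=\frac12\int_{\mathcal U}|u^\T y|\,d\mu(u)$. The mean of $N$ under the standard normal law on $e^\perp$ is $\kappa(0)\mu(\mathcal U)\ne0$, so $N\not\equiv0$.

Consider the open sets
\[
O_1=\{(t,y):|\alpha t^m+l(y)|>|N(y)|\},\qquad O_2=\{(t,y):|\alpha t^m+l(y)|<|N(y)|\}.
\]
The first contains $(1,0)$. The second is also nonempty: choose $y$ with $N(y)\ne0$ and solve $\alpha t^m=-l(y)$, which is possible because $m$ is odd. For $(t,y)\in O_1$, $b(\gamma(\epsilon))$ has opposite strict signs on the two sides of $\epsilon=0$. For $(t,y)\in O_2$, it has the same strict sign on both sides.

Expand $F$ in its Taylor series at $t_0e$, in the coordinates $(t,y)$. Give $t$ degree $1$ and each coordinate of $y$ degree $m$, and let $r$ be the lowest degree that occurs. Then
\[
F(\gamma(\epsilon))=\epsilon^rq(t,y)+O(|\epsilon|^{r+1})
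\]
for a nonzero polynomial $q$. Each of $O_1$ and $O_2$ contains a point where $q\ne0$. Since $bF\ge0$, the first point forces $r$ to be odd and the second forces $r$ to be even. This contradiction proves (\ref{eq:claim}).
\end{proof}

\subsection{Proof of theorems in Section 4}\label{ap:pos}
\begin{lem}\label{lem:approx}
Let $f$ be continuous with compact support in $\R^r$, and let $0<a<1/2$ and $\epsilon>0$. There is a bounded Lipschitz function $g$ with
\[
f(\theta)<\mathcal Sg(\theta)<f(\theta)+\epsilon e^{-a\|\theta\|^2}\qquad\text{for all }\theta .
\]
\end{lem}
\begin{proof}
The operator $\mathcal S$ multiplies Fourier transforms by $e^{-\|\omega\|^2/2}$. If $0<a'<1/2$, the Fourier transform of $e^{i\omega_0^\T\theta-a'\|\theta\|^2}$ remains a decaying Gaussian after division by this factor. So any real trigonometric polynomial times $e^{-a'\|\theta\|^2}$ equals $\mathcal Sg$ for a real Schwartz function $g$.

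Fix $a'\in(a,1/2)$ and put $f_1=fe^{a'\|\theta\|^2}$. Take $M$ so large that the support of $f$ lies in $(-M,M)^r$ and $\|f_1\|_\infty e^{-(a'-a)M^2}<\epsilon/4$. Extend $f_1$ periodically from this cube, and choose a trigonometric polynomial $q$ uniformly within $\epsilon/4$ of the extension. Then
\[
|q(\theta)e^{-a'\|\theta\|^2}-f(\theta)|<\tfrac\epsilon2e^{-a\|\theta\|^2}
\]
both inside and outside the cube. Choose $g$ with $\mathcal Sg=qe^{-a'\|\theta\|^2}+\frac\epsilon2e^{-a\|\theta\|^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:same}]
Replacing $c$ by $-c$ if necessary, assume $\mu\ge0$. Recall that $\kappa(0)=1/\sqrt{2\pi}$.

\textit{Part 1.} Let $u$ be an atom of mass $w>0$, and let $e$ be generic for the line spanned by $u$. Take $F$ from Lemma \ref{lem:reduce} with $v=0$, so that $|F|\le2b$. Fix $R$. By (\ref{eq:far}), for all large $t$ we have $|F(te+xu)|\le3w\kappa(x)$ on $[-R,R]$. Lemma \ref{lem:hardy} applies to a multiple of $z\mapsto F(te+zu)$, where the multiple depends on neither $t$ nor $R$. It gives
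\[
\limsup_{t\to\infty}|F(te)|\le C\log\log R/\log R .
\]
As $R$ is arbitrary, $F(te)\to0$. The bias $b(te)-F(te)$ of $T$ therefore tends to $w\kappa(0)$.

\textit{Part 2, finite support.} Let $\mu$ have distinct atoms $u_1,\dots,u_k$, with $k\ge2$ and masses $w_j>0$. Choose $R\ge1/\epsilon$ with $\kappa(R)\sum_jw_j<\epsilon$. Let $\chi:\R\to[0,1]$ be continuous, compactly supported, and equal to one on $[-R,R]$. Write $\chi_j=\chi(u_j^\T\theta)$ and $\kappa_j=\kappa(u_j^\T\theta)$. The part of the bias to be removed is
\[
f=\sum_jw_j\kappa_j\chi_j\Big\{1-\prod_{i\ne j}(1-\chi_i)\Big\}.
\]
Clearly $0\le f\le b$, and $f=b$ when $\|\theta\|\le R$. The sum $\sum_j\chi_j\prod_{i\ne j}(1-\chi_i)$ is the probability that exactly one of $k$ independent events occurs, so it is at most one. Hence
\begin{equation}\label{eq:rest}
b-f=\sum_jw_j\kappa_j(1-\chi_j)+\sum_jw_j\kappa_j\chi_j\prod_{i\ne j}(1-\chi_i)\le\epsilon+\kappa(0)m_\mu .
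\end{equation}
Expanding the product gives $f=\sum_If_I$, where $I$ runs over subsets of $\{1,\dots,k\}$ with at least two elements and
\[
f_I=(-1)^{|I|}\Big(\sum_{j\in I}w_j\kappa_j\Big)\prod_{i\in I}\chi_i .
\]
Each $f_I$ is a continuous, compactly supported function of $\theta_I$, the projection of $\theta$ onto the span of $\{u_i:i\in I\}$.

For distinct $i,j\in I$,
\[
\min\{(u_i^\T\theta)^2,(u_j^\T\theta)^2\}\le\tfrac12(1+|u_i^\T u_j|)\,\|\theta_I\|^2,\qquad|u_i^\T u_j|<1 .
\]
By (\ref{eq:kappa}) there are thus $a\in(0,1/2)$ and $c_0>0$ with $b(\theta)\ge c_0e^{-a\|\theta_I\|^2}$ for all $I$ and $\theta$. This is the step that needs two distinct tied histories. For any $\epsilon'>0$, Lemma \ref{lem:approx} gives functions $g_I$ with
\begin{equation}\label{eq:gI}
f_I<\mathcal Sg_I<f_I+\epsilon'e^{-a\|\theta_I\|^2}.
\end{equation}
Put $g(x)=\sum_Ig_I(x_I)$, which is bounded and Lipschitz. Then
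\[
-(2^k\epsilon'/c_0)\,b\le b-\mathcal Sg\le b-f .
\]
For small $\epsilon'$, this and (\ref{eq:rest}) show that $T^g$ has all the required properties.

\textit{Part 2, general support.} We average the preceding construction. Draw $N$ independent lines from $\mu/\mu(\R^d)$, and let $\nu$ be $\mu(\R^d)$ times their empirical measure. Its bias function $b_\nu$ satisfies $\E b_\nu=b$. Singletons form a VC class, so by the uniform law of large numbers $m_\nu\to m_\mu$ in probability. Also $m_\mu<\mu(\R^d)$, because $d\ge2$. With probability tending to one, $\nu$ therefore has at least two atoms, and the finite case gives a bounded Lipschitz $g$ with
\begin{equation}\label{eq:sel}
|b_\nu-\mathcal Sg|\le\min\{b_\nu,\ \kappa(0)m_\mu+\epsilon/2\}\ \text{ on }\R^d,\qquad
|b_\nu-\mathcal Sg|\le\epsilon/2\ \text{ for }\|\theta\|\le1/\epsilon .
\end{equation}

Let $\mathcal G_M$ be the set of functions whose supremum norm and Lipschitz constant are at most $M$. It is compact under locally uniform convergence. Choose $N$ and then $M$ so that (\ref{eq:sel}) has a solution in $\mathcal G_M$ except with probability at most $\epsilon/\{2b(0)\}$. The pairs consisting of a sample and a solution in $\mathcal G_M$ form a closed set. A Borel subset of a product of Polish spaces with compact sections has a Borel projection and a Borel selector (Kechris, 1995, Theorem 18.18). Select a solution $g_\nu$ in this way, and put $g_\nu=0$ when there is none.

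The average $g=\E g_\nu$ lies in $\mathcal G_M$, and $|b-\mathcal Sg|\le\E|b_\nu-\mathcal Sg_\nu|\le b$. Since $b_\nu\le b(0)$, the exceptional samples add at most $\epsilon/2$ to the two constant bounds in (\ref{eq:sel}). So $T^g$ has the required properties.

\textit{Part 3.} Choose one nonzero representative $h_j$ from each line spanned by a possible value of $H$, and put $\omega_j=P(W\|H\|1\{H\in\R h_j\})/\|h_j\|$. The atoms of $\mu$ are indexed by $J=\{j:h_j^\T\beta_{2,1}^*=0,\ \omega_j\ne0\}$ and have masses $\omega_j\|\Omega^{1/2}h_j\|$. The plug-in estimators $\widehat\omega_j$ are $\rtn$-consistent. Hence
\[
\widehat J=\{j:|h_j^\T\widehat\beta_{2,1}|\le n^{-1/4}<|\widehat\omega_j|\}
\]
equals $J$, and the signs of the $\widehat\omega_j$, $j\in J$, are correct, with probability tending to one. By contiguity this also holds under every $P_{n,v}$. If $|\widehat J|<2$ or the signs differ, use $Q$-learning. It now suffices to treat a fixed $J$ with $|J|\ge2$ and a fixed sign.

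The finite construction then depends only on $\pi=(\Omega,(\omega_j)_{j\in J})$, which ranges over an open set. Give each $\theta_I$ orthonormal coordinates by applying Gram--Schmidt to the images under $\Omega^{1/2}$ of a fixed basis chosen from $\{h_i:i\in I\}$. These coordinates are linear in $(h_j^\T s)_{j\in J}$, where $s=Pv\psi$, with coefficients continuous in $\pi$. Near any $\pi_0$ we may keep $R$, $\chi$, $a$, $c_0$ and $\epsilon'$ fixed. The functions $f_I$ then vary continuously in supremum norm and have a common compact support. The strict inequalities (\ref{eq:gI}) therefore hold near $\pi_0$ with the same functions $g_I$.

The properties in part 2 are preserved under convex combinations of corrections. A locally finite partition of unity in $\pi$ thus gives a correction $g(\pi,\cdot)$ that is jointly continuous, and is bounded and valid for each $\pi$. Let $\widehat\pi$ use the $\widehat\omega_j$ and the sandwich estimator of $\Omega$, which is consistent under (A1). By the continuous mapping theorem,
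\[
c^\T\widehat\beta_1-n^{-1/2}g\big(\widehat\pi,(\rtn\,h_j^\T\widehat\beta_{2,1})_{j\in J}\big)
\]
has the same limit laws as the estimator that uses the true $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
After rescaling $c$ we may assume that $b=\kappa$.

\textit{Upper bound.} Let $T\in\mathcal T_\eta$, fix any score, and take $F$ from Lemma \ref{lem:reduce}. Then $|F|\le2\kappa+\eta$ on $\R$. Put $R^2=\log(1/\eta)$. For $|x|\le R$ we have $\eta\le e^{-x^2}\le2e^{-x^2/2}/(1+x^2)$. Lemma \ref{lem:hardy} therefore applies to a multiple of $F$ that does not depend on $T$, the score, or $\eta$. For $|x|\le R$, the reduction in absolute bias is at most $|F(x)|\le C\log\log R/\log R$. For $|x|>R$ it is at most $\kappa(R)\le\sqrt\eta$.

\textit{Lower bound.} Put $R^2=4\log(1/\eta)$ and $N=\lceil R^2\rceil$, and set
\[
\lambda=\sum_{k=1}^N\frac1k,\qquad a=(24\lambda)^{-2},\qquad\tau=a\lambda,\qquad m=\tfrac14\log\lambda,\qquad\delta=c_1m\tau,
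\]
where $c_1\in(0,1)$ is a small absolute constant. Then $\lambda\sim\log\log(1/\eta)$, so $\delta$ has the order stated in the theorem. Also $m\tau\le1$. With $\sinc z=(\sin z)/z$, define
\[
F(z)=\delta\,e^{-(1/2-a)z^2}\ \sinc^2\!\Big(\sqrt{\tau z^2(\tau z^2+m)}\Big)\ \prod_{k=1}^N\sinc^2\!\Big(\frac{2az^2}{k}\Big).
\]
Because $\sinc$ is even, $F$ is entire. It is nonnegative on $\R$, and $F(0)=\delta$.

We first show that $F\le\kappa+\eta$ on $\R$. Let $|x|\le R$. Each factor of the product with $k\le2ax^2/e$ is at most $e^{-2}$, and there are at least $2ax^2/e-1$ such factors. So the product is at most $e^{2-4ax^2/e}\le e^{2-ax^2}$. The remaining $\sinc^2$ factor is at most $\min\{1,1/(m\tau x^2)\}$. Hence
\[
F(x)\le c_1e^2e^{-x^2/2}\min(1,x^{-2})\le\kappa(x)
\]
for small $c_1$, by (\ref{eq:kappa}). For $|x|>R$ we have $F(x)\le e^{-R^2/4}=\eta$. It follows that $|\kappa-F|\le\kappa+\eta$ everywhere, and that $|\kappa(0)-F(0)|=\kappa(0)-\delta$.

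It remains to write $F=\mathcal Sg$ with $g$ small. We have $|\sinc z|\le e^{|\operatorname{Im}z|}$. If $q^2=\zeta(\zeta+m)$ and $p=\zeta+m/2$, then $|q-p|\,|q+p|=m^2/4$. One of these two factors is at most $m/2$, so $|\operatorname{Im}q|\le|\operatorname{Im}\zeta|+m/2$. With $z=x+iy$, and hence $|\operatorname{Im}z^2|=2|xy|$, we obtain
\[
|F(x+iy)|\le\delta e^m\exp\{-(\tfrac12-a)(x^2-y^2)+12\tau|xy|\}.
\]
Now $12\tau|xy|\le ay^2/2+72\tau^2x^2/a=ay^2/2+x^2/8$. Therefore
\[
|F(x+iy)|\le\delta e^m\exp\{-x^2/4+(1-a)y^2/2\}.
\]
In $\widehat F(\omega)=\int F(x)e^{-i\omega x}dx$, move the contour to $y=-\omega$. This gives $|\widehat F(\omega)|\le C\delta e^me^{-(1+a)\omega^2/2}$.

Let $g$ be the inverse Fourier transform of $e^{\omega^2/2}\widehat F(\omega)$. It is real, bounded and continuous, and $\mathcal Sg=F$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\sup_\theta\{\mathcal S|g|(\theta)\}^2\le\phi(0)\int g^2\le C\delta^2e^{2m}a^{-1/2}\le Cm^2\lambda^{-1/2}\to0
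\]
as $\eta\to0$. So for small $\eta$ the maximal risk of $T^g$ is at most $K$. Thus $T^g\in\mathcal T_\eta$, and it reduces the bias at $v=0$ by $\delta$.
\end{proof}

\section{Appendix: Two conditions that cannot be dropped}\label{ap:ex}
\textit{Bounded risk in Theorem \ref{thm:one}.} Take $b=\kappa$, and let $q$ be the inverse Fourier transform of $e^{-\omega^4}$. Moving the contour shows that $q$ decays faster than every exponential. By analytic continuation, $\int e^{\theta x}q(x)\,dx=e^{-\theta^4}$. The continuous function $g=\epsilon q/\phi$ thus has $\mathcal S|g|$ finite everywhere, and $\mathcal Sg(\theta)=\epsilon e^{-\theta^2/2-\theta^4}$. For small $\epsilon>0$ this lies strictly between $0$ and $\kappa(\theta)$. So $T^g$ is less biased than $Q$-learning at every local alternative.

\textit{Nonzero bias in Corollary \ref{cor:class}.} Take two orthogonal atoms of masses $1$ and $-1$, so that $b(\theta)=\kappa(\theta_1)-\kappa(\theta_2)$. Let $F(\theta)=\epsilon(\theta_2^2-\theta_1^2)e^{-\|\theta\|^2/3}$. As in the proof of Lemma \ref{lem:approx}, $F=\mathcal Sg$ for a Schwartz function $g$. Suppose that $|\theta_1|\le|\theta_2|$, and put $t=\min(1,|\theta_2|-|\theta_1|)$. Then
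\[
b(\theta)=\int_{|\theta_1|}^{|\theta_2|}\Phi(-x)\,dx\ge t\,\Phi(-1-\|\theta\|/\sqrt2),\qquad
\theta_2^2-\theta_1^2\le t\,(2\|\theta\|+\|\theta\|^2).
\]
The normal tail here is $\exp\{-\|\theta\|^2/4-O(1+\|\theta\|)\}$. Hence $0\le F\le b$ in this region for small $\epsilon>0$. Both functions change sign when the coordinates are exchanged, so $|b-F|\le|b|$ everywhere, with strict inequality where $b\neq0$. Thus $T^g$ has bounded risk and improves on $Q$-learning.

\end{document}
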